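\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{\mathsf{d_{TV}}}
\newcommand{\igs}{\mathcal{I}_{\mathcal{G}}}
\newcommand{\iws}{\mathcal{I}_{\mathcal{W}}}
\newcommand{\gst}{\ensuremath{\mathsf{CubeProbeEst}}\xspace}
\newcommand{\gstt}{\ensuremath{\mathsf{CubeProbeTester}}\xspace}
\newcommand{\est}{\ensuremath{\mathsf{Est}}\xspace}
\newcommand{\gbas}{\ensuremath{\mathsf{GBAS}}\xspace}

\title{Testing Self-Reducible Samplers: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
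\maketitle

\begin{abstract}
A natural measure of a sampler's quality is the variation distance between its
output and the intended distribution. Bhattacharyya, Chakraborty, Pote, Sarkar
and Sen introduced the algorithm \gst, which estimates this distance for a
self-reducible sampler over $\{0,1\}^n$, to additive error $\zeta$, from
$\widetilde{\Oh}(n^2/\zeta^4)$ samples. We give a one-page proof of their
theorem, for their algorithm with its original parameters.

The algorithm averages a score computed from estimated probability masses. We
observe that the bias of the score is at most the mean relative error in the
\emph{reciprocal} of an estimated mass. Two moments of a sum of exponential
variables bound this error, and one use of Hoeffding's inequality finishes the
proof. The tail bounds and union bounds of the original analysis are not needed.
Neither are the auxiliary distributions and divergence bounds of later analyses.
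\end{abstract}

\section{Introduction}

Many samplers used in practice are heuristics, so their users need a way to check
them. Looking at ordinary samples is not enough: even testing uniformity over
$\{0,1\}^n$ takes exponentially many \citep{Pan08}. \citet{CM19} avoided this
barrier for CNF samplers by changing the input formula so that the sampler
produces conditional samples.

\citet{BCPSS24} carried this approach over to self-reducible samplers, which can
be conditioned on any prefix of their output. Their estimator \gst draws a
string, estimates its probability one bit at a time, compares the estimate with
the target probability, and averages the resulting scores. The analysis is much
longer than the algorithm, mainly because it aims to show that all the estimated
probabilities are accurate at once. The later proofs of \citet{Ada25} and
\citet{PTXZ26} use different algorithms. They define an empirical distribution on
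the whole hypercube and bound its divergence from the true one. This suggests a
question: \emph{can we bound the error of the average directly, without either
of these intermediate goals?}

We show that we can. The expected score is exactly the usual sum for the
variation distance, except that each target probability is multiplied by a random
factor. The target probabilities sum to one, so it suffices that this factor be
close to one in mean.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:results} states
the results and compares the known proofs. Sections~\ref{sec:est}
and~\ref{sec:test} describe the estimator and the tester. Complete proofs are in
the supplementary material, where Appendix~\ref{app:est} is the whole proof of
the main theorem.

\section{Preliminaries}\label{sec:prelim}

We write $a_+=\max(a,0)$ and $x_{<i}=x_1\dots x_{i-1}$. For a distribution $P$ on
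$\{0,1\}^n$, the conditional probability that bit $i$ is $b$, given the prefix
$x_{<i}$, is $P(b\mid x_{<i})$. The notation $\widetilde{\Oh}$ suppresses
polylogarithmic factors in the parameters.

\paragraph{Samplers, Estimators, and Testers.}
Fix an input $\psi$, an unknown sampler $\igs$ and a known sampler $\iws$. Let
$P$ and $Q$ be the distributions of $\igs(\psi)$ and $\iws(\psi)$ on $\{0,1\}^n$.
That $\iws$ is \emph{known} means that we can evaluate $Q(x)$ for any $x$. The
variation distance between the samplers on $\psi$ is
\begin{equation}\label{eq:tv}
\dtv(P,Q)=\max_{A\subseteq\{0,1\}^n}\bigl(P(A)-Q(A)\bigr)
=\sum_{x:\,P(x)>0}\bigl(P(x)-Q(x)\bigr)_+ .
\end{equation}

\begin{defi}[\textbf{Estimator and tester}]
An algorithm is a \emph{$(\zeta,\delta)$-approx $\dtv$ estimator} if its output
is within $\zeta$ of $\dtv(P,Q)$ with probability at least $1-\delta$. It is an
\emph{$(\eps,\eta,\delta)$-identity tester} if it accepts when
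$\dtv(P,Q)\le\eps$ and rejects when $\dtv(P,Q)\ge\eta$, in each case with
probability at least $1-\delta$.
\end{defi}

\paragraph{Self-reducible samplers and subcube conditioning.}
As in \citet{BCPSS24}, self-reducibility of $\igs$ provides, for each prefix $u$
of positive probability, an input $\mathsf{SubCond}(\psi,u)$ on which $\igs$
samples from $P$ conditioned on starting with $u$. This is a special case of
\emph{subcube conditioning}, in which any set of coordinates may be fixed. Each
run of the sampler uses fresh randomness and counts as one sample.

\paragraph{Basic Probability Facts.}
The distribution $\mathsf{Exp}(p)$ has density $pe^{-pt}$ on $t>0$. A sum of $j$
independent $\mathsf{Exp}(1)$ variables has density $t^{j-1}e^{-t}/(j-1)!$, mean
$j$ and second moment $j(j+1)$. The inequality of \citet{Hoe63} states that the
average $v$ of $\alpha$ independent $[0,1]$-valued variables satisfies
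$\Pr(|v-\E v|\ge t)\le 2e^{-2\alpha t^2}$ for all $t>0$.

\section{Our Results}\label{sec:results}

Our contribution is a new proof of the main theorem of \citet{BCPSS24}.

\begin{theo}\label{thm:main}
Let $\zeta,\delta\in(0,1)$. For an unknown self-reducible sampler $\igs$ and a
known sampler $\iws$, \gst is a $(\zeta,\delta)$-approx $\dtv$ estimator that
draws $\widetilde{\Oh}(n^2/\zeta^4)$ samples in expectation. For constant
$\delta$, adding a cutoff makes this sample bound hold on every run.
\end{theo}

\paragraph{Novelty in Our Contribution.}
The algorithm is unchanged. Its analysis becomes simpler in two ways.
\begin{itemize}
\item We never show that an individual mass estimate is accurate with high
probability. Hence there is no amplification of the estimates, no union bound
over them, and no conditioning on their being accurate.
\item We measure the error of an estimate $\widehat P(x)$ by the ratio
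$P(x)/\widehat P(x)$. Its moments are explicit and do not depend on $x$, and
$|a_+-b_+|\le|a-b|$ converts them into a bound on the bias. Hence there is no
case analysis and no divergence to track across coordinates. Small conditional
probabilities need no special treatment.
\end{itemize}

\paragraph{The Result in the Context of Subcube Conditional Samples.}
\gst has two integer parameters: the number $\alpha$ of rounds, and the number
$k$ of matches it waits for at each coordinate. Theorem~\ref{thm:main} follows by
substituting their original values in the next statement.

\begin{theo}\label{thm:general}
Let $P$ be given by subcube conditioning access, let $Q$ be known, and let
$\zeta\in(0,1)$. If \gst is run with integers $\alpha\ge1$ and
$k\ge16n/\zeta^2$, then its output $v$ satisfies
\[
\Pr\bigl(|v-\dtv(P,Q)|\ge\zeta\bigr)\le 2e^{-\alpha\zeta^2/2},
\]
and it draws at most $\alpha(1+2nk)$ samples in expectation.
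\end{theo}

In particular, $\Oh(n^2\zeta^{-4}\log(2/\delta))$ expected samples suffice for
failure probability $\delta$. This is a logarithmic factor fewer than the bound
for the original parameters.

\subsection{Related Works}

Conditional sampling was introduced by \citet{CFGM16} and \citet{CRS15}, and the
subcube model was developed by \citet{BC18}. Averaging the score
$(1-Q(x)/P(x))_+$ over $x\sim P$ goes back to \citet{CR14} for exact masses and
to \citet{BGMV20} for approximate ones. We know of four analyses that lead to the
sample bound of Theorem~\ref{thm:main}. Only the first concerns \gst itself.

\citet{BCPSS24} use a tail bound at each coordinate, add the errors as
sub-Gaussian variables, take union bounds over coordinates and rounds, and treat
the six orderings of $P(x)$, $\widehat P(x)$ and $Q(x)$ separately.\footnote{In
the arXiv version of December 2023, the rule for adding sub-Gaussian parameters
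is applied to the absolute values of the errors. These are not centered, so the
rule does not apply: their sum has mean of order $n/\sqrt k$, not $\sqrt{n/k}$.
Our proof shows that the theorem is unaffected.}

\citet{KMP23} estimate the reciprocal of a mass by a product of waiting times.
They bound its variance following \citet{DF91}. They then apply Chebyshev's
inequality, take medians of repeated estimates, take a union bound over the
rounds, and invoke the approximation theorem of \citet{BGMV20}. Their argument,
specialized to a known $Q$, is the closest to ours. We keep the moment
computation and replace the four steps after it by
inequality~\eqref{eq:bias}.

\citet{Ada25} defines a random distribution from empirical frequencies at all
prefixes. He bounds its expected KL divergence from $P$ by the chain rule and a
$\chi^2$-type bound at each prefix, and couples it with a lazy implementation.
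Pinsker's inequality and an estimator for exact masses then give
$\Oh(n^2/\zeta^4)$ samples.

\citet{PTXZ26} also define empirical distributions, bound their $\chi^2$
divergences from the true ones, and convert these into a mean-square error for a
symmetric score. With multilevel Monte Carlo they obtain the better bound
$\Oh(n^2\zeta^{-2}\log^2(1/\zeta))$. Their proof and Adar's already control the
error on average, as ours does. The last three works also allow $Q$ to be
unknown.

The individual ingredients of our proof are known. The exact law of the error of
\gbas is due to \citet{Hub17}. The computation of the expected cost appears in
both \citet{KMP23} and \citet{BCPSS24}. Passing an inner estimation error through
a Lipschitz function is standard in nested Monte Carlo \citep[see][]{RCYWW18}.
What we add is the observation that, through identity~\eqref{eq:mean}, these
suffice for the whole theorem. We prove each of them where it is used.

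\section{Estimator of Self-reducible Samplers}\label{sec:est}

Algorithms~\ref{alg:main}--\ref{alg:gbas} restate the estimator of
\citet{BCPSS24}. The last is the Gamma Bernoulli Approximation Scheme of
\citet{Hub17}. The original parameters, with $\alpha$ rounded up to an integer,
are
\begin{equation}\label{eq:param}
\alpha=\Bigl\lceil\frac{2}{\zeta^2}\ln\frac4\delta\Bigr\rceil,\qquad
\gamma=\frac{\zeta}{1.11(2+\zeta)},\qquad
k=\Bigl\lceil\frac{3n}{\gamma^2}\ln\frac{4n\alpha}{\delta}\Bigr\rceil .
\end{equation}

\begin{algorithm}[ht]
\caption{$\gst(\igs,\iws,\psi,\zeta,\delta)$}\label{alg:main}
set $\alpha$ and $k$ by \eqref{eq:param}\;
\For{$j=1$ \KwTo $\alpha$}{
  draw $x\sim\igs(\psi)$\;
  $\widehat P(x)\gets\est(\igs,\psi,x,k)$\;
  $Z_j\gets\bigl(1-Q(x)/\widehat P(x)\bigr)_+$\;
}
\Return $v=(Z_1+\dots+Z_\alpha)/\alpha$\;
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\est(\igs,\psi,x,k)$}\label{alg:est}
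\For{$i=1$ \KwTo $n$}{
  $\widehat p_i\gets\gbas(\igs,\mathsf{SubCond}(\psi,x_{<i}),i,k,x_i)$\;
}
\Return $\widehat p_1\cdots\widehat p_n$\;
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\gbas(\igs,\widehat\psi,i,k,b)$}\label{alg:gbas}
$s\gets0$, $r\gets0$\;
\While{$s<k$}{
  draw $w\sim\igs(\widehat\psi)$ and $a\sim\mathsf{Exp}(1)$ independently\;
  $r\gets r+a$\;
  \lIf{$w_i=b$ (a match)}{$s\gets s+1$}
}
\Return $(k-1)/r$\;
\end{algorithm}

\subsection{High-level Technical Overview}

Let $R=P(x)/\widehat P(x)$. Weighting the score of $x$ by the probability of
drawing $x$ gives
\[
P(x)\Bigl(1-\frac{Q(x)}{\widehat P(x)}\Bigr)_+=\bigl(P(x)-R\,Q(x)\bigr)_+ .
\]
For $R=1$ this is the term of $x$ in \eqref{eq:tv}, and in general it differs
from that term by at most $Q(x)|R-1|$. The law of $R$ is the same for every $x$,
so the bias is at most $\E|R-1|$. Now $R$ is a product of $n$ independent
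factors, each with first and second moments $1+\Oh(1/k)$. For $k$ of order
$n/\zeta^2$ the bias is therefore $\Oh(\zeta)$. A round costs $\Oh(nk)$ samples
on average, and $\Oh(1/\zeta^2)$ rounds suffice because the scores lie in
$[0,1]$.

\section{From Estimator to Tester}\label{sec:test}

The tester \gstt of \citet{BCPSS24} runs \gst with $\zeta=(\eta-\eps)/2$ and with
$2\delta$ in place of $\delta$. It rejects exactly when $v>(\eta+\eps)/2$. Its
guarantee also follows from Theorem~\ref{thm:general}; see
Appendix~\ref{app:test}.

\begin{theo}\label{thm:test}
For $0<\eps<\eta\le1$ and $\delta\in(0,1)$, \gstt is an
$(\eps,\eta,\delta)$-identity tester for self-reducible samplers that draws
$\widetilde{\Oh}(n^2/(\eta-\eps)^4)$ samples in expectation.
\end{theo}

\section{Conclusion}

The guarantee of \gst follows from two moments of the reciprocal mass estimate,
one Lipschitz inequality, and concentration of the final average.

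\paragraph{Limitations of this work.}
We simplify a proof and do not improve on the sample bound of \citet{PTXZ26}.
Like the original theorem, our argument needs the exact values of $Q$ and exact
conditional samples from $P$.

\clearpage
\appendix
\begin{center}{\Large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Analysis of Estimator \gst}\label{app:est}

In the three lemmas, $\zeta\in(0,1)$ and $k\ge16n/\zeta^2$, so that
$k-1\ge15n/\zeta^2$. For $x$ with $P(x)>0$, put $p_i=P(x_i\mid x_{<i})>0$. Then
$P(x)=p_1\cdots p_n$.

\subsection{Correctness of \est}

\begin{lem}\label{lem:est}
For every $x$ with $P(x)>0$, the ratio $R_x=P(x)/\widehat P(x)$ satisfies
$\E|R_x-1|\le\zeta/2$.
\end{lem}

\begin{proof}
In the $i$-th call to \gbas, the wait for the next match lasts $j$ draws with
probability $p_i(1-p_i)^{j-1}$. The amount added to $r$ during this wait
therefore has density
\[
\sum_{j\ge1}p_i(1-p_i)^{j-1}\,\frac{t^{j-1}e^{-t}}{(j-1)!}=p_ie^{-p_it}.
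\]
So, if $r_i$ is the final value of $r$, then $p_ir_i$ is a sum of $k$ independent
$\mathsf{Exp}(1)$ variables, with mean $k$ and second moment $k(k+1)$. The
factors of $R_x=\prod_{i}p_ir_i/(k-1)$ are independent. Hence $\E R_x\ge1$ and
\[
\E R_x^2=\Bigl(1+\frac1{k-1}\Bigr)^n\Bigl(1+\frac2{k-1}\Bigr)^n
\le e^{3n/(k-1)}\le e^{\zeta^2/5}\le\frac1{1-\zeta^2/5}\le1+\frac{\zeta^2}4 .
\]
It follows that $(\E|R_x-1|)^2\le\E(R_x-1)^2\le\E R_x^2-1\le\zeta^2/4$.
\end{proof}

\subsection{Correctness of \gst}

\begin{lem}\label{lem:main}
$\Pr\bigl(|v-\dtv(P,Q)|\ge\zeta\bigr)\le2e^{-\alpha\zeta^2/2}$.
\end{lem}

\begin{proof}
The scores $Z_j$ are independent, identically distributed, and lie in $[0,1]$.
Conditioning on the string drawn in a round gives
\begin{equation}\label{eq:mean}
\E v=\sum_{x:\,P(x)>0}P(x)\,\E\Bigl[\Bigl(1-\frac{Q(x)}{\widehat P(x)}\Bigr)_+\Bigr]
=\sum_{x:\,P(x)>0}\E\bigl[\bigl(P(x)-R_x\,Q(x)\bigr)_+\bigr].
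\end{equation}
Subtract \eqref{eq:tv} term by term. By $|a_+-b_+|\le|a-b|$ and
Lemma~\ref{lem:est},
\begin{equation}\label{eq:bias}
\bigl|\E v-\dtv(P,Q)\bigr|\le\sum_{x:\,P(x)>0}Q(x)\,\E|R_x-1|\le\frac\zeta2 .
\end{equation}
Now apply Hoeffding's inequality with $t=\zeta/2$.
\end{proof}

\subsection{Sample Complexity}

\begin{lem}\label{lem:cost}
A round draws at most $1+2nk$ samples in expectation.
\end{lem}

\begin{proof}
One sample produces $x$. Given $x$, the $i$-th call to \gbas draws $k/p_i$
samples in expectation. Given only $x_{<i}$, the expectation of $1/p_i$ is
$\sum_bP(b\mid x_{<i})/P(b\mid x_{<i})\le2$, where $b$ ranges over the bits of
positive conditional probability. Sum over $i$.
\end{proof}

Lemmas~\ref{lem:main} and~\ref{lem:cost} prove Theorem~\ref{thm:general}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In \eqref{eq:param} we have $\gamma<\zeta/2$ and $\alpha\ge\delta$, so
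$k\ge(12\ln4)\,n/\zeta^2\ge16n/\zeta^2$. By Theorem~\ref{thm:general}, the
failure probability is at most $2e^{-\alpha\zeta^2/2}\le\delta/2$, and the
expected number of samples is at most $M=\alpha(1+2nk)$. Since $\gamma>\zeta/4$,
we have $M=\widetilde{\Oh}(n^2/\zeta^4)$. By Markov's inequality, aborting any
run that needs more than $2M/\delta$ samples adds at most $\delta/2$ to the
failure probability.
\end{proof}

\begin{rem}
The exponential variables can be dropped. Let the $i$-th call return $k/T_i$,
where $T_i$ is its number of draws, as in \citet{KMP23}. Since $T_i$ has mean
$k/p_i$ and variance $k(1-p_i)/p_i^2$, we get $\E R_x=1$ and
$\E R_x^2\le(1+1/k)^n\le e^{\zeta^2/5}$. The rest of the proof is unchanged.
\end{rem}

\section{Correctness of Tester}\label{app:test}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Here $\zeta\le1/2$, so
$\alpha=\lceil2\zeta^{-2}\ln(2/\delta)\rceil\ge8\ln2>2\delta$. As above, this
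gives $k\ge16n/\zeta^2$. Theorem~\ref{thm:general} yields the sample bound, and
shows that $|v-\dtv(P,Q)|<\zeta$ with probability at least $1-\delta$. Suppose
this event occurs.

\emph{Completeness.} If $\dtv(P,Q)\le\eps$, then $v<\eps+\zeta=(\eta+\eps)/2$,
and the tester accepts.

\emph{Soundness.} If $\dtv(P,Q)\ge\eta$, then $v>\eta-\zeta=(\eta+\eps)/2$, and
the tester rejects.
\end{proof}

\end{document}
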